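# InstaHide's Hidden Signs Stay Hard up to $n^{4/3}$ Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

InstaHide encodes training images by mixing them and erasing the sign of every pixel. When two private images are mixed, the attack of Huang, Song, Tao, Yin, Zhang and Zhuo ends by solving $|Wz+b|=y$, where $W$ records $m$ random pairs out of $n$ images. They solve this system in time about $2^m$, prove hardness for an adversarial $W$, and ask whether hardness survives when $W$ is random. We answer this for right-hand sides that may depend on $W$.

From $m=\Theta(n\log n)$ up to $m=n^{4/3-\epsilon}$, the problem is NP-hard under randomized reductions, and hard on average if one-way functions exist. From $m=n^{4/3}$ on, it can be solved in quasi-polynomial time. Below that point we give an algorithm with running time $2^{O(\tau)}$, where $\tau=(n^4/m^3)\log^2(m/n)$. For $m\ge n\log^2n$ we match it with a polynomial-time reduction from 3SAT with $\Omega(\tau)$ clauses.

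## 1 Introduction

InstaHide [HSLA20] was proposed as a way to train on sensitive images without revealing them. Each released image is a sum of a few private and public images, with its signs randomized. Carlini et al. [CDG+21] broke the published challenge in practice. Chen, Li, Song and Zhuo [CLSZ21] gave a provable attack on Gaussian images.

Huang, Song, Tao, Yin, Zhang and Zhuo [HST+20] treat mixtures of two private images, and recover all $n$ of them from $m=O(n\log n)$ samples in four steps. The first three steps take polynomial time and find which images went into each sample. The fourth removes the signs. For each pixel it solves
$$|Wz+b|=y,$$
where $W$ is the private mixing matrix and $b$ is the known contribution of the public images. It does so by trying all $2^m$ sign patterns.

As evidence that this cost is necessary, [HST+20] show that minimizing $\||Wz|-y\|_2$ within a factor $1+\epsilon$ is NP-hard. Their matrix is built from a MAX-CUT instance, whereas InstaHide draws $W$ at random. They leave open whether any such bound holds when $W$ and $y$ are random. Since extra samples can only help the solver, the question has a quantitative form:

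> *How many random samples does it take before the signs become easy to remove, whatever the images are?*

**Contributions.**

- We prove hardness for InstaHide's own distribution of $W$. It holds for exactly solvable systems, and so for every approximation factor. It also holds on average, for an efficiently samplable $y$.
- We show that this hardness ends at $m=n^{4/3}$.
- We give an algorithm and a reduction whose exponents agree up to a constant factor for $n\log^2 n\le m\le n^{4/3}$.

### 1.1 Our result

Let the rows of $W$ be $m$ independent uniformly random pairs, and put
$$\tau=\frac{n^4}{m^3}\log^2\frac mn .$$
Throughout, $C_0$ is a large absolute constant.

**Theorem 1.1** (Informal version of Theorem 3.1). *Let $C_0n\log n\le m\le n^{4/3}$. For almost every $W$, all systems $|Wz+b|=y$ can be solved in time $2^{O(\tau)}$. For larger $m$, time $n^{O(\log n)}$ suffices.*

**Theorem 1.2** (Informal version of Theorem 3.2). *Let $C_0n\log n\le m\le n^{4/3}$. Given a random $W$, any 3SAT formula of size up to a constant times $n^4/m^3$ can be encoded in polynomial time as $|Wz|=y$ with $y\in\{0,\dots,4\}^m$. If $b\ne0$ is allowed and $m\ge n\log^2n$, the size can be a constant times $\tau$.*

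So any saving beyond a constant factor in the exponent $\tau$ would give the same saving over exhaustive search for 3SAT. At the sample size $m=C_0n\log n$ of [HST+20], the exponent of Step 4 drops from $n\log n$ to $n(\log\log n)^2/\log^3n$, and formulas of size $\Omega(n/\log^3n)$ can be encoded.

The exponent $4/3$ has a short explanation. View the samples as a graph on the images, of average degree $\Delta\approx2m/n$. A vertex can have three candidate values only if none of its neighbors is determined. Two such vertices at distance three typically constrain each other. There is therefore room for about $n/\Delta^3$ independent ones, and the rest of the system is an instance of 2SAT.

Our hard images are chosen with knowledge of $W$. The results thus concern solvers for Step 4 that make no assumption on the images, as do the solver and the lower bound of [HST+20]. They do not say that InstaHide protects Gaussian or natural images.

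### 1.2 Related work

**InstaHide.** Chen, Song, Tao and Zhang [CSTZ22] recover $W$ from its Gram matrix for any number of mixed images, and then approximate the magnitudes of heavy pixels. The sample size $n^{4/3}$ also occurs in [CLSZ21], for a different reason: that attack waits for a $K_4$ to appear.

**Points on a line.** The system $|z_u-z_v|=y_{uv}$ is a close relative of ours. Saxe [Sax79] proved it NP-hard on adversarial graphs. Connelly, Gortler and Theran [CGT20] solve it by lattice reduction when the points are random and given to high precision. For random graphs and arbitrary distinct points, Zakharov [Zak26] found the threshold at which linearly many points are determined. That work concerns uniqueness rather than running time.

**Adversarial instances on random graphs.** The closest model we know is that of David and Feige [DF16], where an adversary plants a 3-coloring after seeing a random graph. They prove hardness for a range of degrees below $n^{1/2}$, and give an algorithm for degrees above $n^{2/3}$.

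**Techniques.** Shrinking lists to size two and finishing with 2SAT goes back to Edwards [Edw86]; see [FH06] for a quasi-polynomial version. Our branching rule is the container argument of Kleitman and Winston [KW82], which Zamir [Zam23] turned into an algorithmic tool. Routing paths by random walks and the local lemma follows [BFU99]; see [KL24] for induced minors. Grouping clauses and embedding them in a prescribed graph is in the spirit of Marx [Mar10]. Our additions are the distance-three clash lemma (Lemma 3.6) and the gates that match it.

**Organizations.** Section 2 sets up the problem. Section 3 states the results and the lemmas behind them. Section 4 lists open questions. The proofs are in the appendix.

**Notations.** Absolute values of vectors are entrywise, and logarithms are natural unless a base is shown. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, and $n$ is always large. We write $N(S)$ for the set of vertices with a neighbor in $S$, and $J$ for an all-ones matrix. For a set $B$ of numbers, $tB=\{t\beta:\beta\in B\}$.

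## 2 Preliminaries

**Definition 2.1** (Mixing matrix, as in [CLSZ21, HST+20]). The matrix $W\in\{0,1\}^{m\times n}$ has independent rows, each the indicator of a uniformly random pair in $[n]$. We identify a row with its pair. The simple graph formed by the rows is $G$.

Suppose $x\in\mathbb R^n$ lists the private values of one pixel. After rescaling, the attacker sees $y=|Wx+b|$, where $b$ comes from the public images. Without public images, $b=0$. If no public image is used twice, every vector $b$ can occur.

> **Problem 1** (Sign removal). Given $W$ and rational vectors $b$ and $y\ge0$, find $z\in\mathbb R^n$ with $|Wz+b|=y$, if one exists.

Row $e=\{u,v\}$ states that $z_u+z_v\in S_e$, where $S_e=\{-b_e\pm y_e\}$. Any set of one or two rationals can serve as $S_e$. The case $b=0$ gives the sets symmetric about $0$.

**Definition 2.2** (Solver). A *solver* at sample size $m(n)$ is a randomized algorithm with the following property. With probability at least $1/2$ over $W$, it finds a solution of every solvable system $(W,b,y)$ with probability at least $2/3$.

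We use the parameters
$$p=1-e^{-m/\binom n2},\qquad \Delta=np,\qquad \lambda=\Delta^3/n .$$
For $\frac12C_0n\log n\le m\le2n^{4/3}$ they satisfy
$$\Delta=(2+o(1))m/n,\qquad \lambda=O(1),\qquad \tau=\Theta(\lambda^{-1}\log^2\Delta),\qquad \tau=\Omega(\log^2n).$$

**Lemma 2.3** (Typical graphs). *There are absolute constants $C_1,\gamma_0,\gamma_1>0$ such that the following holds for $m$ in this range. Fix a partition of $[n]$ into two halves. Then w.h.p.:*

- **(T1)** *Every vertex has between $\Delta/3$ and $\Delta$ neighbors in each half, and lies in at most $2\Delta$ rows.*
- **(T2)** *The adjacency matrix $A$ of $G$ satisfies $\|A-pJ\|\le C_1\sqrt\Delta$.*
- **(T3)** *For every $Z\subseteq[n]$ with $\tau\le|Z|\le\gamma_0n$, at least $\gamma_1\lambda|Z|^2$ pairs $(s,t)\in Z^2$ are joined by a path $s,u,v,t$ with $u,v\notin Z$.*

We call $G$ *typical* if these hold. Let $P$ be the transition matrix of the simple random walk on the edges that cross between the halves. Let $\pi(v)$ be the fraction of crossing edges that contain $v$, and let $\ell=\lceil2\log_2n\rceil$.

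**Lemma 2.4** (Mixing). *Let $G$ be typical. Then $\sum_uP^t(u,v)\le3$ for all $t$ and $v$. If $t\ge\ell$, and $t$ is even exactly when $u,v$ lie in the same half, then $\frac12\pi(v)\le P^t(u,v)\le\frac32\pi(v)$.*

We rely on two published results.

**Theorem 2.5** ([LR15, Theorem 5.2], special case). *If $np\ge\log n$, the adjacency matrix of the binomial random graph $G(n,p)$ satisfies $\|A-\mathbb EA\|=O(\sqrt{np})$ with probability at least $1-n^{-3}$.*

**Theorem 2.6** ([MT10]). *Consider finitely many events determined by independent random variables. Write $E\sim F$ if $E\ne F$ and they share a variable. Suppose numbers $x_E\in(0,1)$ satisfy $\Pr[E]\le x_E\prod_{F\sim E}(1-x_F)$. Then repeatedly resampling the variables of an event that occurs avoids all events after an expected number of at most $\sum_Ex_E/(1-x_E)$ steps.*

## 3 The Cost of Removing Signs When Two Private Images Are Mixed

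**Theorem 3.1** (Algorithm). *Let $m\ge C_0n\log n$. W.h.p. over $W$, the deterministic Algorithm 1 solves Problem 1 for all $(b,y)$. Up to a factor polynomial in the input length, it runs in time $2^{O(\tau)}$ if $m\le n^{4/3}$, and in time $n^{O(\log n)}$ otherwise.*

**Theorem 3.2** (Reduction). *Let $C_0n\log n\le m\le n^{4/3}$, and fix a 3CNF formula $\varphi$ with $M$ clauses. In each case below there is a randomized polynomial-time map from $(W,\varphi)$ to a pair $(b,y)$ or to "fail". Any solution of $|Wz+b|=y$ yields a satisfying assignment of $\varphi$ in polynomial time. Probabilities are over $W$ and the coins of the map.*

*(a) Let $M\le n^4/m^3$. The map fails with probability $o(1)+O(Mm^3/n^4)$. Otherwise $b=0$, $y\in\{0,\dots,4\}^m$, and any satisfying assignment yields a solution in $\{-3,\dots,3\}^n$ in polynomial time.*

*(b) Let $m\ge n\log^2n$ and $M\le\gamma_2\tau$, for an absolute constant $\gamma_2>0$. The entries of $b$ and $y$ lie in $\frac12\mathbb Z\cap[-2,2]$. If $\varphi$ is satisfiable, the map outputs a solvable system w.h.p.*

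**Corollary 3.3** (Lower bounds). *Let $m=m(n)$ be computable in time $\mathrm{poly}(n)$, and fix $\epsilon>0$.*

1. *If $C_0n\log n\le m\le n^{4/3-\epsilon}$, there is no polynomial-time solver unless $\mathsf{NP}=\mathsf{RP}$. This holds even for $b=0$ and $y\in\{0,\dots,4\}^m$.*
2. *In the same range, suppose one-way functions exist. Then from $W$ one can sample $x\in\{-3,\dots,3\}^n$ in polynomial time, so that every polynomial-time algorithm given $(W,|Wx|)$ finds a $z$ with $|Wz|=|Wx|$ with probability $o(1)$.*
3. *Let $m$ be nondecreasing with $n\log^2n\le m\le n^{4/3}$, and let $F$ be nondecreasing. A solver with running time $2^{F(\tau)}\mathrm{poly}(n)$ gives a randomized algorithm for 3SAT with $M$ clauses in time $2^{F(O(M))+O(\sqrt M)}$.*

Part 3 is unconditional, and transfers any time lower bound for 3SAT above $2^{O(\sqrt M)}$. For example, the randomized exponential time hypothesis [IPZ01] would exclude time $2^{o(\tau)}$. By Theorem 3.1, the NP-hardness in Part 1 cannot extend to $m\ge n^{4/3}$ unless NP has randomized quasi-polynomial algorithms.

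### 3.1 Finding short lists

For each edge $uv$ of $G$, let $S_{uv}$ be the set of one row on that edge. A *list system* gives each vertex $v$ a finite set $L_v$ of numbers. It *contains* $z$ if $z_v\in L_v$ for all $v$.

**Lemma 3.4** (Short lists). *If $G$ is typical, one can enumerate $2^{O(1/\lambda+\log n)}$ list systems, in polynomial time each, such that all lists have size at most $64$ and every solution is contained in one of the systems.*

### 3.2 Branching on clashes

Values $a\in L_u$ and $a'\in L_v$ at adjacent vertices are *compatible* if $a+a'\in S_{uv}$. To *prune* a list system is to repeatedly delete any value that has no compatible value at some neighbor. Pruning loses no solution. A value $a\in L_u$ *forces* $a'\in L_v$ if $a'$ is the only value at $v$ compatible with it. Put
$$Z=\{v:|L_v|\ge3\},\qquad \Phi=\sum_{v\in Z}(|L_v|-2).$$

**Definition 3.5** (Clash). A pair $(s,t)$ *clashes* if there are a walk $s,u,v,t$ and values $a\in L_s$, $a'\in L_t$ that force incompatible values at $u$ and $v$, respectively.

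**Lemma 3.6** (Clashes are plentiful). *Let $G$ be typical. Take a pruned system of nonempty lists of size at most $64$, with $|Z|\ge\tau$. Then $\Omega(\lambda|Z|^2)$ pairs in $Z^2$ clash.*

Hence fixing a suitable value lowers $\Phi$ by an $\Omega(\lambda)$ fraction. This can happen only rarely along a branch of the following search.

> **Algorithm 1** (Removing signs)
>
> Keep the first $\min(m,\lfloor n^{4/3}\rfloor)$ rows to define $G$ and $\tau$. Call Branch on each list system of Lemma 3.4.
>
> **Branch**$(L)$:
> 1. Prune $L$. Return if a list is empty.
> 2. If $|Z|<\tau$, try every choice of values on $Z$. For each, solve all $m$ constraints by 2SAT and output any solution found. Return.
> 3. Choose $s\in Z$ and $a\in L_s$ to minimize $\Phi$ after setting $L_s=\{a\}$ and pruning.
> 4. Recurse twice: with $L_s$ replaced by $\{a\}$ (a *fixing* step), and with $L_s$ replaced by $L_s\setminus\{a\}$.

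### 3.3 Circuits of two-valued sums

**Definition 3.7** (Circuit). A circuit has real variables $\beta_j$, called *signals*, each with a domain $B_j$ of one or two integers. A *gate* reads three signals $(\beta_{j_1},\beta_{j_2},\beta_{j_3})$ and has two variables $\xi,\xi'$ of its own. It requires
$$\xi+\beta_{j_1}\in S_1,\qquad\xi+\beta_{j_2}\in S_2,\qquad\xi'+\beta_{j_3}\in S_3,\qquad\xi+\xi'\in S_0 .$$

We use three kinds of gates. Below, $S$ is any set of one or two integers.

| Gate | Reads | $S_1$ | $S_2$ | $S_3$ | $S_0$ |
|---|---|---|---|---|---|
| Link | $(\beta_i,\beta_i,\beta_j)$ | $\{0\}$ | $\{0\}$ | $\{0\}$ | $-S$ |
| NAE | $(2\sigma_1,\sigma_2,2\sigma_3)$, $\sigma_i=\pm1$ | $\{\pm1\}$ | $\{\pm2\}$ | $\{\pm1\}$ | $\{\pm2\}$ |
| Selector | three values in $\{0,1\}$ | $\{0,2\}$ | $\{0,1\}$ | $\{1\}$ | $\{0,1\}$ |

A link enforces $\beta_i+\beta_j\in S$. Every circuit is required to include the links $\beta_j+\beta_j\in2B_j$, so its gates alone enforce the domains.

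**Lemma 3.8** (Gates).

*(a) An NAE gate can be satisfied exactly when $\sigma_1,\sigma_2,\sigma_3$ are not all equal. In that case $\xi,\xi'\in\{\pm1,\pm3\}$.*

*(b) A selector cannot be satisfied on input $(1,0,0)$. On inputs $(1,0,1)$, $(0,0,0)$ and $(1,1,0)$ it is satisfied by $(\xi,\xi')=(1,0)$, $(0,1)$ and $(-1,1)$, respectively.*

### 3.4 Laying out a circuit in the random graph

The reduction cannot delete rows of $W$. Every row outside the circuit must receive a constraint that does no harm.

**Definition 3.9** (Layout). A layout gives each gate a *center* row $\{c,c'\}$, two further rows at $c$, and one further row at $c'$. The other endpoints of these three rows are the gate's *ports* 1, 2 and 3. The other endpoints of all remaining rows at $c$ or $c'$ are its *buffers*. Each signal $j$ gets a vertex set $X_j$, its *wire*, with signs $\chi:X_j\to\{\pm1\}$. We require:

- **(L1)** All the center vertices, ports and buffers so listed are distinct. Each center vertex has at most $2\Delta$ buffers.
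- **(L2)** $X_j$ contains the ports that read signal $j$, all with sign $+1$. It is connected through edges whose ends have opposite signs.
- **(L3)** No wire contains a center vertex. A vertex of a wire is neither equal nor adjacent to a buffer, or to a vertex of another wire.

**Lemma 3.10** (Layout). *Let $C_0n\log n\le m\le n^{4/3}$, and fix a circuit with $g=o(n/\Delta^2)$ gates. A randomized polynomial-time procedure finds a layout, except with probability $o(1)+O(g\Delta\log^2n/n)$. We may also ask for either one of the following.*

*(i) No two buffers are adjacent. This adds $O(g\lambda)$ to the failure probability.*

*(ii) Suppose $g\lambda\to\infty$. Then w.h.p. all edges of $G$ between buffers lie in a coupled random graph $G^*$. Given the layout, the edges of $G^*$ are independent and each has probability at most $4p$.*

An NAE gate gives all its buffers nonzero values, so Theorem 3.2(a) uses (i), with $g=O(1/\lambda)$. A selector needs nonzero buffers only when $\xi=-1$. In Theorem 3.2(b), only $\Theta(\lambda^{-1}\log\Delta)$ selectors are in that state, and the position of each encodes $\Theta(\log\Delta)$ bits. These are the two logarithms in $\tau$.

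## 4 Conclusion and Future Directions

A random mixing matrix does not by itself make sign removal easy. The problem stays NP-hard far beyond the $n\log n$ samples used in [HST+20], and becomes quasi-polynomial at $n^{4/3}$. Some questions remain:

- Is there a polynomial-time solver when $m\ge n^{4/3+\epsilon}$?
- When $b=0$, or when $m<n\log^2n$, our exponents differ by a factor of $\log^2(m/n)$. Which one is right?
- What replaces $4/3$ when three or more private images are mixed?

# Appendix

**Roadmap.** Appendix A proves the facts about the random graph. Appendix B analyzes the algorithm. Appendix C constructs layouts, and Appendix D derives the lower bounds from them.

## A Missing Proofs for Section 2

*Proof of Lemma 2.3.* Let the number of rows be Poisson with mean $m$. Then $G$ is distributed as $G(n,p)$, and there are exactly $m$ rows with probability $\Omega(m^{-1/2})$. So it suffices to bound the failure probability in this model by $O(n^{-3})$. Chernoff bounds give (T1) when $C_0$ is large, and Theorem 2.5 gives (T2).

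For (T3), fix $Z$ and a subset $Z'\subseteq Z$ of size $q=\min(|Z|,\lfloor n/(2\Delta)\rfloor)$. Go through the vertices of $Z'$ in order. Each claims $\lceil\Delta/8\rceil$ of its unclaimed neighbors outside $Z$, if it has that many. At least $n/2$ vertices outside $Z$ are always unclaimed. So, given the past, a vertex fails with probability at most $e^{-\Delta/8}$. At least half of $Z'$ succeeds, except with probability $2^qe^{-q\Delta/16}$.

Now expose the edges outside $Z$. Two claimed sets are joined by an edge with probability at least $1-(1-p)^{\Delta^2/64}=\Omega(\lambda)$, independently for different pairs of sets. By a Chernoff bound, $\Omega(\lambda q^2)$ pairs of distinct vertices in $Z'$ are joined as (T3) requires, except with probability
$$2\exp\big(-\gamma q\min(\Delta,\lambda q)\big).\tag{1}$$
Here $\gamma>0$ is an absolute constant that does not depend on $\gamma_0\le1/4$.

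If $q=|Z|$, then $q\ge\tau$, so (1) is $\exp(-\Omega(q\log^2\Delta))$. There are at most $(en/q)^q\le\exp(4q\log\Delta)$ choices of $Z$. Summing over $q\ge\tau=\Omega(\log^2n)$ gives $n^{-\omega(1)}$.

If $q<|Z|$, then $\lambda q\ge\Delta$, so (1) is at most $2e^{-\gamma n/3}$. For small $\gamma_0$ there are at most $e^{\gamma n/6}$ choices of $(Z,Z')$. Hence, except with probability $e^{-\Omega(n)}$, an $\Omega(\lambda)$ fraction of the pairs in every $q$-subset of every such $Z$ are joined. Averaging over the subsets gives the same fraction in $Z$. ∎

*Proof of Lemma 2.4.* Let $d_v\in[\Delta/3,\Delta]$ be the crossing degree of $v$. By reversibility,
$$\sum_uP^t(u,v)=\sum_uP^t(v,u)\,d_v/d_u\le3.$$

The biadjacency matrix of the crossing edges is a submatrix of $A$. Divide its $(u,v)$ entry by $\sqrt{d_ud_v}$. By (T2), the result is within $3C_1/\sqrt\Delta\le1/2$ of a rank-one matrix in operator norm. So $P$ has simple eigenvalues $1$ and $-1$, and all others lie in $[-1/2,1/2]$. For $t$ of the stated parity, the spectral expansion gives
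$$|P^t(u,v)-\pi(v)|\le\sqrt{d_v/d_u}\;2^{-t}\le\sqrt3/n^2 .$$
Since $\pi(v)\ge1/(3n)$, the claim follows. ∎

## B Missing Proofs for Theorem 3.1

*Proof of Lemma 3.4.* For any vertex set $S$, (T1) and (T2) give
$$\tfrac23\Delta|S|\le\mathbf 1_S^\top A\mathbf 1_{N(S)}\le p|S||N(S)|+C_1\sqrt{\Delta|S||N(S)|}.$$
Hence $|N(S)|\ge\min(n/3,\Delta|S|/(9C_1^2))$. Since $\Delta^3=O(n)$, every ball of radius 3 has $\Omega(\Delta^3)$ vertices.

Choose a maximal set $Q$ of vertices at pairwise distance at least 7. Their balls of radius 3 are disjoint, so $|Q|=O(1/\lambda)$. Every vertex is within distance 6 of $Q$, and $G$ is connected by Lemma 2.4. So $Q$ can be connected using $|Q|-1$ paths of length at most 13.

By (T1), some edge lies inside a half. By Lemma 2.4, a vertex of $Q$ has walks of equal length $O(\log n)$ to both ends of that edge. Add the resulting closed walk of odd length. We now have a connected non-bipartite subgraph that contains $Q$ and has $O(1/\lambda+\log n)$ edges.

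Enumerate a value of $z_u+z_v$ in $S_{uv}$ for each edge of this subgraph. Each choice gives a linear system with at most one solution on the subgraph. Extend that solution outward along a breadth-first forest. Each step at most doubles the number of candidates, so the lists have size at most $2^6$. ∎

*Proof of Lemma 3.6.* For an edge $uv$, let $\Gamma_{uv}$ be the bipartite graph of compatible pairs between $L_u$ and $L_v$. Its degrees are 1 or 2. A cycle would alternate between the two sums in $S_{uv}$, so its values in $L_u$ would be strictly monotone, which is impossible. Thus $\Gamma_{uv}$ is a disjoint union of paths, each with at least one edge.

**Case 1: $|Z|\le\gamma_0n$.** Take a path $s,u,v,t$ as in (T3). Each value at $u$ is compatible with at most two values at $s$, and $|L_s|\ge3$. Since $u\notin Z$, it follows that $|L_u|=2$ and that each value at $u$ is forced by some value at $s$. The same holds for $v$ and $t$. As $\Gamma_{uv}$ is not a 4-cycle, some pair in $L_u\times L_v$ is incompatible. So $(s,t)$ clashes, and (T3) gives the bound.

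**Case 2: $|Z|>\gamma_0n$.** Choose $j\ge3$ so that $Y=\{v:|L_v|=j\}$ has at least $\gamma_0n/64$ vertices. For an edge $uv$ inside $Y$, let $F_u\subseteq L_u$ and $F_v\subseteq L_v$ be the values forced across that edge.

We claim that some pair in $F_u\times F_v$ is incompatible. The forest $\Gamma_{uv}$ has fewer than $2j$ edges, so each side has a node of degree 1, and both sets are nonempty. Every component contains a forced value. If all pairs in $F_u\times F_v$ were compatible, $\Gamma_{uv}$ would therefore be a single path on $2j\ge6$ nodes. Its forced values would be its second and second-to-last nodes. These lie on opposite sides and are not adjacent, a contradiction.

By (T2), $Y$ contains at least $p|Y|^2-C_1\sqrt\Delta|Y|\ge\gamma n\Delta$ ordered adjacent pairs, for a constant $\gamma>0$. Call a value at $u\in Y$ *rare* if fewer than $\gamma\Delta/256$ neighbors of $u$ in $Y$ have a value forcing it. A rare value is forced, in one direction or the other, across at most $2\cdot64n\cdot\gamma\Delta/256=\gamma n\Delta/2$ of the ordered pairs.

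For each remaining pair $(u,v)$, the claim gives incompatible values at $u$ and $v$, neither of them rare. So $(u,v)$ extends to at least $(\gamma\Delta/256)^2$ walks $s,u,v,t$ in $Y$ that witness a clash. Writing $\mathcal C$ for the set of clashing pairs in $Z^2$, we get
$$\sum_{(s,t)\in\mathcal C}(A^3)_{st}=\Omega(n\Delta^3).$$
By (T1) and (T2),
$$\|A^3\|_F^2=\operatorname{tr}A^6\le(2\Delta)^6+n(C_1\sqrt\Delta)^6=O(n\Delta^3).$$
Cauchy–Schwarz now gives $|\mathcal C|=\Omega(n\Delta^3)=\Omega(\lambda n^2)$. ∎

*Proof of Theorem 3.1.* Assume $G$ is typical. Every solution is contained in some initial list system, and survives along one branch until Step 2. There, once the values on $Z$ are chosen, all lists have size at most two. Each constraint is then a conjunction of 2-clauses. So the algorithm is correct. Every list entry is half of a signed sum of polynomially many input numbers, so the arithmetic takes polynomial time.

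Suppose $(s,t)$ clashes through the walk $s,u,v,t$ and the values $a,a'$. Set $L_s=\{a\}$ and prune. Only the value forced by $a$ can remain at $u$. So the value forced by $a'$ is deleted at $v$, and then $a'$ is deleted at $t$.

By Lemma 3.6 and averaging, some choice of $s\in Z$ and $a\in L_s$ deletes a value from $\Omega(\lambda|Z|)$ lists in $Z$. Since $\Phi\le64|Z|$, each fixing step multiplies $\Phi$ by at most $1-\Omega(\lambda)$.

Initially $\Phi\le64n$, and the algorithm branches only while $\Phi\ge\tau$. A branch therefore has at most $k^*=\Theta(\lambda^{-1}\log\Delta)$ fixing steps. It has at most $64n$ steps in all, because every step lowers $\Phi$. The number of leaves is at most
$$\sum_{i\le k^*}\binom{64n}i\le(64en/k^*)^{k^*}=\exp(O(k^*\log\Delta))=2^{O(\tau)}.$$
Each leaf makes at most $64^\tau$ calls to 2SAT, and there are $2^{O(\tau)}$ initial list systems. If $m>n^{4/3}$, the algorithm uses the value of $\tau$ for $\lfloor n^{4/3}\rfloor$ rows, which is $O(\log^2n)$. ∎

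## C Missing Proof for Lemma 3.10

**Step 1: centers.** Take the first $2g$ rows as candidate centers, and let $C$ be their vertex set. Expose all rows that meet $C$. For a candidate $\{c,c'\}$, use the first two other rows at $c$ and the first other row at $c'$ to define its ports. Let $U$ be the set of vertices in $N(C)\setminus C$ that are not ports. Expose all rows with exactly one endpoint in $U$, and put
$$R=[n]\setminus(C\cup U\cup N(U)).$$
This set is determined by the exposed rows. By (T1), w.h.p. all ports exist, $|U|\le8g\Delta$, and $n-|R|=O(g\Delta^2)=o(n)$. Then $(1-o(1))m$ rows lie inside $R$.

Discard a candidate if it lacks its ports or one of its vertices lies in more than $2\Delta$ rows. This has probability $o(1)$. Also discard it in each of the following cases. The bounds are first moment estimates, and the last is conditional on the first exposure and on $|U|\le8g\Delta$.

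- Another candidate row meets it. This has probability $O(g/n)$.
- A non-candidate row joins one of its vertices to $C$. This has probability $O(gp)$.
- There are two distinct rows $\{v,w\}$ and $\{w,v'\}$, with $v$ in the candidate, $w\notin C$ and $v'\in C$ (possibly $v'=v$). This has probability $O(gnp^2)$.
- One of its ports is adjacent to $U$. This has probability $O(g\Delta p)$.

Each bound is $O(g\Delta^2/n)=o(1)$. The surviving candidates satisfy (L1). Their buffers lie in $U$ and their ports lie in $R$.

**Step 2: uncongested ports.** Split $R$ into halves $R_+$ and $R_-$, with all surviving ports in $R_+$. Now expose the graph $H=G[R]$. Given their number, the rows inside $R$ are independent and uniform. So by Lemma 2.3, $H$ is typical w.h.p., for parameters within a factor $1+o(1)$ of $n$ and $\Delta$. Let $P$ be its crossing walk, and define
$$K(u,v)=\sum_{s,t=0}^{\ell}\ \sum_{w,w':\ \mathrm{dist}_H(w,w')\le1}P^s(u,w)\,P^t(v,w').$$

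If $H$ is typical, Lemma 2.4 and (T1) give $\sum_vK(u,v)=O(\ell^2\Delta)$. The distribution of $H$ is invariant under permutations of $R_+$. So for distinct ports $u$ and $v$,
$$\mathbb E\big[K(u,v)\,\mathbf 1_{H\text{ typical}}\big]=O(\ell^2\Delta/n).$$

Discard a candidate if one of its ports $u$ has $\sum_{v\ne u}K(u,v)>1/300$, where $v$ runs over the ports that survived Step 1. By Markov's inequality, each candidate is discarded in Step 1 or 2 with probability $o(1)+O(g\ell^2\Delta/n)$. By Markov's inequality again, at least $g$ candidates remain, except with twice that probability. Assign $g$ of them to the gates.

**Step 3: wires.** Each signal is read by at least three ports, because of its domain link. Order its ports, and join each consecutive pair $u,u'$ by an independent *bridge*. This is a $P$-walk of length $2\ell$ from $u$, conditioned to end at $u'$. It can be sampled in expected polynomial time from the powers of $P$.

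By Lemma 2.4, at time $s\le\ell$ the bridge is at $w$ with probability
$$P^s(u,w)\,\frac{P^{2\ell-s}(w,u')}{P^{2\ell}(u,u')}\le3P^s(u,w).$$
By reversibility, the same bound holds for the second half, counted from $u'$.

For two bridges of different signals, consider the event that they contain equal or adjacent vertices. Its probability is at most $9\sum K(u,v)$, where $u$ and $v$ run over the ends of the two bridges. Each port is an end of at most two bridges. So the events involving one given bridge have total probability at most $36/300$.

It follows that the events sharing a bridge with a given event have total probability at most $72/300<1/4$. Ignore events of probability zero and put $x_E=2\Pr[E]$. Then $\prod_{F\sim E}(1-x_F)\ge1/2$, so Theorem 2.6 applies. It finds bridges avoiding all these events after $O(g)$ expected resamplings. A polynomial time limit adds $o(1)$ to the failure probability.

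Let $X_j$ be the union of the bridges of signal $j$, and let $\chi=\pm1$ on $R_\pm$. This gives (L2). It also gives (L3), because $R$ avoids $C\cup U\cup N(U)$.

**Property (i).** Before assigning candidates to gates, also discard those with a buffer adjacent to a vertex of $U$. For each candidate this has probability $o(1)+O(\Delta\cdot g\Delta\cdot p)=o(1)+O(g\lambda)$.

**Property (ii).** Steps 1–3 never look at the rows inside $U$. Let $m_U$ be their number, and let $\mu=p\binom{|U|}2$. When a layout is found and (T1) holds, $|U|=\Omega(g\Delta)$, so $\mu=\Omega(g^2\lambda)\to\infty$. Given the first exposure, $m_U$ is binomial with mean at most $(1+o(1))\mu$. So $m_U\le2\mu$ w.h.p.

Condition on $U$, $m_U$ and the layout. The rows inside $U$ are then the first $m_U$ terms of a sequence of independent uniform pairs in $U$. Let $G^*$ consist of the first $m^*$ terms, where $m^*$ is an independent Poisson variable of mean $4\mu$. The edges of $G^*$ are independent with probability $1-e^{-4p}\le4p$, and $m^*\ge2\mu$ w.h.p. ∎

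## D Computational Lower Bound

*Proof of Lemma 3.8.* (a) The first two constraints put $\xi$ in $\{-2\sigma_1\pm1\}\cap\{-\sigma_2\pm2\}=\{-2\sigma_1-\sigma_2\}$. The third gives $\xi'=-2\sigma_3\pm1$. So $\xi+\xi'\in\{\pm2\}$ is possible exactly when $|2\sigma_1+\sigma_2+2\sigma_3|\in\{1,3\}$. This fails exactly when the three signs agree.

(b) On input $(1,0,0)$ we have $\xi'=1$. Then $\xi$ must lie in each of $\{-1,1\}$, $\{0,1\}$ and $\{-1,0\}$, which is impossible. The other claims follow by substitution. ∎

### D.1 From a layout to a linear system with hidden signs

Each of our circuits consists of links and one other kind of gate. Put $(S_*,B_*)=(\{\pm1\},\{\pm2\})$ if that kind is NAE, and $S_*=B_*=\{0,1\}$ if it is the selector.

A buffer is *live* if its gate is not a link. A vertex is *idle* if it is not a center vertex of the layout, a wire vertex or a live buffer. Put $\chi=0$ on idle vertices. Give each row $e=\{u,v\}$ the set $S_e$ named by the first rule that applies.

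1. The center row and the three port rows of a gate get its sets $S_0,S_1,S_2,S_3$.
2. For a link on $\beta_i$ and $\beta_j$, the other rows at $c$ get $-B_i$, and those at $c'$ get $-B_j$.
3. Any other row at a center vertex gets $S_*$.
4. A row at a live buffer gets $B_*$.
5. A row that meets a wire $X_j$ gets $(\chi(u)+\chi(v))B_j$.
6. Every remaining row gets $\{0\}$.

By (L3), a row under Rule 4 has its other endpoint idle or a live buffer. A row under Rule 5 has its other endpoint idle or in the same wire.

**Soundness.** Let $z$ be any real solution. An edge of $X_j$ whose ends have opposite signs has the set $\{0\}$. By (L2), $z$ therefore takes one common value $\beta_j$ on all ports that read signal $j$. By Rule 1, these values satisfy every gate, with $(\xi,\xi')=(z_c,z_{c'})$.

**Completeness.** Take a solution of the circuit. Put $(z_c,z_{c'})=(\xi,\xi')$ on each center, $z_v=\chi(v)\beta_j$ on $X_j$, and $z_v=0$ on idle vertices. This satisfies the rows under Rules 1, 2, 5 and 6. It remains to give the live buffers values that satisfy Rules 3 and 4, which we do separately in the two cases.

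### D.2 Proof of Theorem 3.2(a)

First apply the usual reduction to not-all-equal constraints. Add one variable $f$, and replace each clause $a_1\vee a_2\vee a_3$ by $\mathrm{NAE}(a_1,a_2,w)$ and $\mathrm{NAE}(\neg w,a_3,f)$, with a new variable $w$. Solutions are closed under complementation, and those with $f$ false project onto the satisfying assignments of $\varphi$.

Give each literal a signal with domain $\{\pm1\}$ and a signal with domain $\{\pm2\}$. A link with $S=\{\pm3\}$ makes their signs agree. A link with $S=\{0\}$ between the $\pm1$ signals of complementary literals makes their signs opposite. Add one NAE gate per constraint. The circuit has $g=O(M)=O(1/\lambda)$ gates.

Apply Lemma 3.10(i). Since $\log n\le\Delta$, it fails with probability $o(1)+O(g\lambda)=o(1)+O(Mm^3/n^4)$. Every set $S_e$ has the form $\{\pm y_e\}$ with $y_e\in\{0,\dots,4\}$, so $b=0$. By soundness and Lemma 3.8(a), any solution yields a satisfying assignment.

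Conversely, a satisfying assignment gives a solution of the circuit. Each center vertex $v$ of an NAE gate has $z_v\in\{\pm1,\pm3\}$. Give its buffers the value $-2\,\mathrm{sign}(z_v)$. Then Rule 3 holds. No two buffers are adjacent, so every row under Rule 4 has an idle endpoint, and its sum is $\pm2$. ∎

### D.3 Proof of Theorem 3.2(b)

Put
$$h=\lfloor\tfrac1{10}\log_3\Delta\rfloor,\qquad k=\Big\lfloor\frac{\log\Delta}{200\lambda}\Big\rfloor,\qquad r=\lceil2\Delta^{1/10}\log n\rceil .$$
Then $kh=\Theta(\tau)$. Choose $\gamma_2$ so that $M\le kh$. Repeat clauses until there are $kh$ of them, and split them into $k$ blocks of $h$ clauses.

**The circuit.** Give each literal $a$ a signal $\beta_a$ with domain $\{0,1\}$, and add the links $\beta_a+\beta_{\neg a}\in\{1\}$. An *option* for a block is a choice of one literal from each of its clauses. List each of the $3^h$ options $r$ times, which gives $q=3^hr$ positions.

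For each block, create signals $t_0,\dots,t_q$ and $f_1,\dots,f_q$. The domain of $t_0$ is $\{1\}$, that of $t_q$ is $\{0\}$, and all the others are $\{0,1\}$. At position $i$, add a selector that reads $(t_{i-1},f_i,t_i)$. Also add a link $f_i+\beta_{\neg a}\in\{0,1\}$ for each literal $a$ of the option at that position.

Since $\Delta\ge\log^2n$, the number of gates is
$$g=O(khq)=O(\tau\Delta^{7/10})=o(n/\Delta^2).$$
Hence $g\Delta\log^2n/n=o(1)$. Also $g\lambda\ge k\lambda\to\infty$. So Lemma 3.10(ii) gives a layout w.h.p. All sets $S_e$ lie in $\{-2,\dots,2\}$, which gives the stated form of $b$ and $y$.

**Soundness.** In each block, some position has $t_{i-1}=1$ and $t_i=0$. By Lemma 3.8(b), $f_i=1$. The links then make all literals of that option true, so all clauses of the block hold.

**Completeness.** Fix a satisfying assignment before $W$ is drawn, and in each block fix an option whose literals are true. Assume first that one of the $r$ positions $i$ of this option has been chosen in every block. Set $t_j=1$ for $j<i$ and $t_j=0$ for $j\ge i$. Set $f_i=1$ and all other $f_j=0$. By Lemma 3.8(b) the circuit is satisfied. The $k$ chosen selectors have $\xi=-1$, and every other variable of a selector is $0$ or $1$.

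Give the value $1$ to the buffers of the vertex $c$ of each chosen selector, and $0$ to all other live buffers. Rule 3 holds. Rule 4 holds provided that no two buffers of value $1$ are adjacent.

We arrange this by choosing the positions greedily in $G^*$, block by block. To test a position, expose the pairs among the buffers of its vertex $c$, and the pairs between these and the buffers already given value $1$. Accept the position if none of these pairs is an edge of $G^*$.

By (L1), a test exposes at most $4k\Delta^2$ pairs, and none of them was exposed before. Given the past, it succeeds with probability at least
$$(1-4p)^{4k\Delta^2}\ge e^{-20k\lambda}\ge\Delta^{-1/10}.$$
So all $r$ tests in a block fail with probability at most $n^{-2}$. Since $k\le n$, w.h.p. every block has an accepted position. ∎

### D.4 Proof of Corollary 3.3

**Part 1.** Given $\varphi$ with $M$ clauses, take a large $n=\mathrm{poly}(M)$ with $n^\epsilon\ge M$. Then $Mm^3/n^4\le n^{-2\epsilon}$. Sample $W$, apply Theorem 3.2(a), run the solver, and check the assignment obtained. This never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $1/3-o(1)$.

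**Part 2.** Let $f$ be a one-way function. For inputs of length $\kappa\ge2$, the statement $f(a)=w$ can be written as a 3CNF formula $\varphi_w$ with at most $\kappa^{d}$ clauses, for some constant $d$. Preimages of $w$ and satisfying assignments of $\varphi_w$ can be converted into each other in polynomial time.

Put $\kappa=\lfloor n^{\epsilon/d}\rfloor$. The sampler draws a uniform $a\in\{0,1\}^\kappa$ and applies Theorem 3.2(a) to $(W,\varphi_{f(a)})$. It outputs the solution $x$ obtained from $a$. If the reduction fails, which has probability $o(1)$, it outputs $x=0$.

The pair $(W,|Wx|)=(W,y)$ can be generated from $f(a)$ alone. When the reduction has not failed, any solution yields a preimage of $f(a)$. Only polynomially many values of $n$ correspond to each $\kappa$, and an inverter can try them all. So an algorithm that succeeds with constant probability for infinitely many $n$ would invert $f$.

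**Part 3.** Given a large $M$, take the least admissible $n$ with $\gamma_2\tau(n)\ge M$. The expression for $\tau$ decreases in $m$, and $m(n)$ is nondecreasing. So
$$\tau(n)\le\Big(\frac n{n-1}\Big)^4\tau(n-1)=O(M).$$
Since $\tau=\Omega(\log^2n)$, we have $\mathrm{poly}(n)=2^{O(\sqrt M)}$. Now argue as in Part 1, using Theorem 3.2(b). ∎
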